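\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Hul}{\underline{H}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\sspan}{span}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A compression for the Tensor Infinite Arnoldi method\\ that preserves the Arnoldi relation}
\author{Claude}
\date{Autonomous unpublished manuscript}
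\maketitle

\begin{abstract}
The tensor infinite Arnoldi method (TIAR) solves a nonlinear eigenvalue problem $M(\lambda)v=0$ with a Krylov basis of polynomials whose coefficients lie in the range of one tall matrix. After an implicit restart, Mele and Jarlebring shrink this matrix by a truncated SVD. They bound the residual left in the Arnoldi relation by a multiple of the first discarded singular value. We show that, in exact arithmetic, this residual can be avoided. Let the factorization have length $k$, and let $M$ be a combination, with matrix coefficients, of $q$ scalar functions including the constant. Keeping at most $\nu_k\le qk$ further columns gives residual zero, however large the discarded singular values are, and does not increase the error in the basis. The number $\nu_k$ depends only on $k$ and the scalar functions; it is $2k+2$ for a quadratic problem with one delay. It is the smallest rank that can be guaranteed if the Hessenberg matrix and the eigenvector approximations are kept. For arbitrary analytic $M$ and a nonsingular Hessenberg matrix, $2k$ further columns suffice for residual zero, but our bound on the basis error then depends on $M$ and is exponential in $k$. As an application, for problems whose derivatives at zero satisfy a summability condition, a Krylov--Schur variant converges with a bounded number of stored columns once its last subdiagonal entry is below an explicit threshold.
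\end{abstract}

\section{Introduction}

Let $\Omega\subseteq\CC$ be an open disk around the origin and let $M:\Omega\to\CC^{n\times n}$ be analytic. The \emph{nonlinear eigenvalue problem} (NEP) asks for $\lambda\in\Omega$ and $v\neq0$ with
\begin{equation}\label{eq:nep}
M(\lambda)v=0 .
\end{equation}
Applications and algorithms are surveyed in \cite{GT}. We write $M_i:=M^{(i)}(0)$ and assume that $M_0$ is nonsingular.

The infinite Arnoldi method \cite{IAR} applies the Arnoldi process to a linear operator $\BB$ whose nonzero eigenvalues are reciprocals of eigenvalues of \eqref{eq:nep}. On a polynomial $\psi(\theta)=\sum_i x_i\theta^i$ with $x_i\in\CC^n$, it acts by
\begin{equation}\label{eq:B}
\BB\psi:=\VV\psi+C(\psi),\qquad
\VV\psi(\theta):=\int_0^\theta\psi(t)\,dt,\qquad
C(\psi):=-M_0^{-1}\sum_{i\ge1}\frac{M_ix_{i-1}}{i}.
\end{equation}
The tensor variant TIAR \cite{TIAR} stores an orthonormal basis $Z\in\CC^{n\times r}$ for the span of all polynomial coefficients, together with a small tensor of coordinates. Each iteration generally adds a column to $Z$, and a Krylov--Schur restart \cite{Stewart} does not remove any.

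Mele and Jarlebring \cite{MJ} gave two remedies. One is a semi--explicit restart, which builds on \cite{Schur} and recomputes the unconverged part of the factorization. The other is an implicit restart followed by a truncated singular value decomposition (SVD). Their main error estimate, \cite[Theorem 12]{MJ}, concerns a factorization $\BB\Psi_k=\Psi_{k+1}\Hul_k$ of degree $d$ that is truncated to $\tilde r$ columns. It reads
\begin{subequations}\label{eq:old}
\begin{align}
\|\Psi_{k+1}-\tilde\Psi_{k+1}\|&\le\sqrt{(d+1)(k+1)}\;\sigma_{\tilde r+1},\label{eq:olda}\\
\|\BB\tilde\Psi_k-\tilde\Psi_{k+1}\Hul_k\|&\le\sqrt k\,(C_d+C_s)\,\sigma_{\tilde r+1},\label{eq:oldb}
\end{align}
\end{subequations}
where $\sigma_{\tilde r+1}$ is the first discarded singular value. The radius of $\Omega$ must exceed one. The constant $C_d$ grows linearly with $d$, and $C_s$ involves the derivatives of $M$ up to an order determined by the condition number of a Krylov matrix. Later iterations inherit the residual, so \eqref{eq:oldb} only justifies discarding singular values below the accuracy required at the end. We are not aware of a stronger estimate for TIAR.

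We replace the right--hand side of \eqref{eq:oldb} by zero. Suppose that $M=\sum_{\ell=1}^qT_\ell f_\ell$ with constant matrices $T_\ell$ and scalar functions $f_1=1,f_2,\dots,f_q$. We identify a subspace of dimension at most
\[
\nu_k:=\dim\sspan\{\lambda^jf_\ell(\lambda):\ 0\le j<k,\ 1\le\ell\le q\}\le qk
\]
such that every projection which fixes it preserves the Arnoldi relation. Adding this subspace to the $\tilde r$ dominant singular vectors gives
\[
\|\Psi_{k+1}-\tilde\Psi_{k+1}\|\le\sqrt{d+1}\;\sigma_{\tilde r+1},
\qquad
\BB\tilde\Psi_k=\tilde\Psi_{k+1}\Hul_k .
\]
No assumption is made on the radius of $\Omega$ or on the decay of coefficients or singular values. The choice $\tilde r=0$ is allowed, so $\nu_k$ columns suffice after any number of restarts.

The paper proceeds as follows. Section~\ref{sec:moments} introduces the subspace and bounds its dimension. Section~\ref{sec:compression} contains the main result, Theorem~\ref{thm:main}. There we also prove that reorthogonalization does not increase the last subdiagonal entry once that entry is small. For NEPs without a short representation of the above kind, we obtain residual zero with $2k$ further columns and a weaker bound on the basis error, provided no Ritz value is zero. The section ends with lower bounds on the rank. Section~\ref{sec:restart} applies the results to a restarted iteration in the case where $\BB$ is compact, and Section~\ref{sec:complexity} discusses the cost.

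The closest exact results concern the compact Krylov methods TOAR \cite{KR}, CORK \cite{CORK} and R--CORK \cite{DG}; see also \cite{ZS} for delay systems. For a matrix polynomial of degree $g$, the basis after a restart has rank at most $k+g$, so that only zero singular values need to be removed. For transcendental $M$ this applies to an approximant, whose degree grows with the required accuracy. Our bound equals $k+g$ in the polynomial case and involves no approximation in the transcendental case. Gao and Jiang \cite{GJ} use the Toeplitz structure of the Krylov sequence and the same representation of $M$ to lower the cost of building the basis in infinite GMRES, with storage that grows with the number of steps. Compressions which perturb the Krylov relation are analyzed, in other settings, in \cite{PK,CKS}. The general idea of protecting a few moments during a low--rank truncation is known from conservative methods for kinetic equations \cite{EJ,GQ}.

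All statements below refer to exact arithmetic.

\section{Moments of TIAR factorizations}\label{sec:moments}

As in the implicit restart of \cite{MJ}, the basis functions are polynomials. For matrix polynomials $\Psi=\sum_iX_i\theta^i$ and $\Xi=\sum_iY_i\theta^i$ with $n$ rows, we set
\[
\Psi^*\Xi:=\sum_iX_i^HY_i,\qquad \|\Psi\|^2:=\sum_i\|X_i\|_F^2 .
\]
The spectral norm of a matrix and the norm of an operator are written $\|\cdot\|_2$. Operators act column by column. The columns of $\Psi_{k+1}$ are $\psi_1,\dots,\psi_{k+1}$, and $\Psi_k$ consists of the first $k$ of them.

\begin{defn}[TIAR factorization]
A TIAR factorization of length $k\ge1$ is a pair $(\Psi_{k+1},\Hul_k)$ such that
\[
\BB\Psi_k=\Psi_{k+1}\Hul_k,\qquad \Psi_{k+1}^*\Psi_{k+1}=I,\qquad
\Hul_k=\begin{pmatrix}H_k\\ \beta e_k^T\end{pmatrix}\in\CC^{(k+1)\times k},
\]
where $\Hul_k=(h_{i,j})$ is upper Hessenberg with positive subdiagonal. Its degree $d$ is the degree of $\Psi_{k+1}$, and its Ritz values are the eigenvalues of $H_k$.
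\end{defn}

If $H_ky=\mu y$ with $\|y\|=1$, then $\|(\BB-\mu)\Psi_ky\|\le\beta$. Thus $\beta$ measures convergence. We take $(\BB\Psi_ky)(0)=\Psi_{k+1}(0)\Hul_ky$ as the corresponding eigenvector approximation for \eqref{eq:nep}.

\subsection{Representation and basic properties}

Let $\RR(\Psi)\subseteq\CC^n$ be the span of the columns of all coefficients of $\Psi$, and put $\rk\Psi:=\dim\RR(\Psi)$. This is the number of columns of $Z$ needed to represent $\Psi$. For $\Psi_{k+1}=\sum_{i=0}^dX_i\theta^i$, let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $X:=[X_0,\dots,X_d]$, continued by zeros, and let
\[
\tau_j:=\Big(\sum_{i>j}\sigma_i^2\Big)^{1/2}.
\]
TIAR stores $X_i=ZA_{i+1}$, so the $\sigma_i$ are the singular values of the unfolded tensor $[A_1,\dots,A_{d+1}]$ that appear in \eqref{eq:old}. By the Eckart--Young theorem, $\tau_j$ is the distance from $\Psi_{k+1}$ to the polynomials of rank at most $j$.

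Define scalar polynomials $\chi_j$ of exact degree $j$ by
\begin{equation}\label{eq:chi}
\chi_0=1,\qquad z\,[\chi_0(z),\dots,\chi_{k-1}(z)]=[\chi_0(z),\dots,\chi_k(z)]\,\Hul_k .
\end{equation}
For any linear operator $\mathcal T$ and any $\Xi_{k+1}=[\xi_1,\dots,\xi_{k+1}]$, induction on $j$ gives
\begin{equation}\label{eq:rec}
\mathcal T\Xi_k=\Xi_{k+1}\Hul_k
\quad\Longleftrightarrow\quad
\xi_{j+1}=\chi_j(\mathcal T)\xi_1\ \text{ for } j=0,\dots,k .
\end{equation}
We also use two consequences of \eqref{eq:B}. First, $\BB$ raises the degree of a nonzero polynomial by exactly one and its rank by at most one. Second, $\|\VV^i\Psi\|\le\|\Psi\|/i!$, because $\VV^i\theta^j=\theta^{i+j}j!/(i+j)!$.

\subsection{The moment space}

For a scalar or $n\times n$ function $g$ that is analytic at zero, define the \emph{moment}
\[
g\star\Psi:=\sum_ig^{(i)}(0)X_i=\Big(g\big(\tfrac{d}{d\theta}\big)\Psi\Big)(0).
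\]
For instance, $1\star\Psi=\Psi(0)$ and $e^{-t\lambda}\star\Psi=\Psi(-t)$. We have $(\lambda g)\star\Psi=g\star\Psi'$. If $g$ is scalar, then $g\star(P\Psi)=P(g\star\Psi)$ for every constant matrix $P$. Since $C(\psi)=-M_0^{-1}(M\star\VV\psi)$, the definition \eqref{eq:B} can be restated as
\begin{equation}\label{eq:char}
\varphi=\BB\psi\quad\Longleftrightarrow\quad \varphi'=\psi\ \text{ and }\ M\star\varphi=0 .
\end{equation}

We fix a splitting into functions analytic on $\Omega$,
\begin{equation}\label{eq:split}
M(\lambda)=\sum_{\ell=1}^qT_\ell f_\ell(\lambda)+N(\lambda),\qquad T_\ell\in\CC^{n\times n},\quad f_1=1 .
\end{equation}
The principal case is $N=0$. Every $M$ has such a splitting, but $q$ may be large, and for this reason we allow a remainder. With $N_i:=N^{(i)}(0)$, we measure it by
\[
c_N:=\big\|M_0^{-1}\,[N_1,\ N_2/2,\ \dots,\ N_d/d]\big\|_2 .
\]
Let $\FF_k:=\sspan\{\lambda^jf_\ell:\ 0\le j<k,\ 1\le\ell\le q\}$, so that $\nu_k=\dim\FF_k$.

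\begin{defn}[Moment space]
The moment space $\WW\subseteq\RR(\Psi_{k+1})$ of a TIAR factorization is the span of the columns of
\begin{equation}\label{eq:W}
f_\ell\star\BB\Psi_k=(f_\ell\star\Psi_{k+1})\Hul_k,\qquad \ell=1,\dots,q .
\end{equation}
\end{defn}

The next lemma uses the fact that the Krylov space is spanned by derivatives of one polynomial. This is the Toeplitz structure that appears in \cite[proof of Theorem 9]{MJ} and in \cite{GJ}.

\begin{lemma}\label{lem:dim}
Every TIAR factorization of length $k$ and degree $d$ satisfies $\dim\WW\le\nu_k$ and $\rk\Psi_{k+1}\le d+1$.
\end{lemma}

\begin{proof}
Let $\varphi:=\BB^k\psi_1$. By \eqref{eq:char}, $\varphi^{(j)}=\BB^{k-j}\psi_1$ for $0\le j\le k$. By \eqref{eq:rec}, the columns of $\Psi_{k+1}$ span the same space as $\varphi,\dots,\varphi^{(k)}$. Hence $\RR(\Psi_{k+1})=\RR(\varphi)$, which has dimension at most $d+1$. Likewise, the columns of $\BB\Psi_k$ span the same space as $\varphi,\dots,\varphi^{(k-1)}$. Since $f_\ell\star\varphi^{(j)}=(\lambda^jf_\ell)\star\varphi$, the space $\WW$ is the image of $\FF_k$ under the linear map $g\mapsto g\star\varphi$.
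\end{proof}

\begin{observation}
Counting generators of $\FF_k$ gives the following bounds.
\begin{center}
\begin{tabular}{l|l}
scalar functions & bound on $\nu_k$\\ \hline
$1,\lambda,\dots,\lambda^g$ & $k+g$\\
$u_\ell/u_1$, with polynomials $u_\ell$ of degree at most $g$ & $k+g$\\
$1,\lambda,\dots,\lambda^g$ and $J$ further functions & $(J+1)k+g$
\end{tabular}
\end{center}
The delay problem in \cite[Section 7.1]{MJ} involves $1,\lambda,\lambda^2,e^{-\lambda}$, and there $\nu_k=2k+2$.
\end{observation}

\section{Exploiting the moments in the compression}\label{sec:compression}

Throughout this section, $(\Psi_{k+1},\Hul_k)$ is a TIAR factorization of degree $d$, and $\tilde r\ge0$ is an integer. Let $\mathcal U$ be spanned by the $\min\{\tilde r,\rk X\}$ leading left singular vectors of $X$. We define
\begin{equation}\label{eq:Pi}
\Pi:=\text{orthogonal projector onto }\mathcal U+\WW,\qquad
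\tilde\Psi_{k+1}:=\Pi\Psi_{k+1},\qquad
\hat\Psi_{k+1}:=(I-\Pi)\Psi_{k+1}.
\end{equation}
The compression in \cite{MJ} is the projection onto $\mathcal U$ alone.

\subsection{Approximation by projection}

\begin{theorem}\label{thm:main}
For every splitting \eqref{eq:split}, the function $\tilde\Psi_{k+1}$ satisfies
\begin{subequations}
\begin{align}
\rk\tilde\Psi_{k+1}&\le\tilde r+\nu_k,\label{eq:ma}\\
\|\Psi_{k+1}-\tilde\Psi_{k+1}\|&\le\tau_{\tilde r}\le\sqrt{d+1}\;\sigma_{\tilde r+1},\label{eq:mb}\\
\tilde\Psi_{k+1}(0)\Hul_k&=\Psi_{k+1}(0)\Hul_k,\label{eq:mc}\\
\|\BB\tilde\Psi_k-\tilde\Psi_{k+1}\Hul_k\|&\le c_N\,\tau_{\tilde r}.\label{eq:md}
\end{align}
\end{subequations}
In particular, if $N=0$ then
\begin{equation}\label{eq:exact}
\BB\tilde\Psi_k=\tilde\Psi_{k+1}\Hul_k .
\end{equation}
If $N=0$ and $\Pi\ne0$, the columns of $\tilde\Psi_{k+1}$ are linearly independent.
\end{theorem}

\begin{proof}
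Lemma~\ref{lem:dim} gives \eqref{eq:ma}. The range of $\Pi$ contains $\mathcal U$, so $\|\hat\Psi_{k+1}\|=\|(I-\Pi)X\|_F\le\tau_{\tilde r}$. By the same lemma, at most $d+1$ singular values are nonzero. This proves \eqref{eq:mb}.

Let $\Phi:=\BB\Psi_k=\Psi_{k+1}\Hul_k$, so that $\Phi=\VV\Psi_k+\Phi(0)$. The columns of $\Phi(0)=f_1\star\Phi$ lie in $\WW$ and are fixed by $\Pi$. This gives \eqref{eq:mc}, and also
\begin{equation}\label{eq:volterra}
\hat\Psi_{k+1}\Hul_k=(I-\Pi)\Phi=\VV\hat\Psi_k .
\end{equation}
Each $f_\ell$ is scalar, and the columns of $f_\ell\star\Phi$ lie in $\WW$. Therefore
\[
f_\ell\star\VV\hat\Psi_k=(I-\Pi)(f_\ell\star\Phi)=0,\qquad \ell=1,\dots,q .
\]
By \eqref{eq:split}, it follows that $C(\hat\Psi_k)=-M_0^{-1}(N\star\VV\hat\Psi_k)$. The degree of $\hat\Psi_k$ is less than $d$, so the definition of $c_N$ yields
\begin{equation}\label{eq:cN}
\|C(\hat\Psi_kY)\|_F\le c_N\|\hat\Psi_kY\|\qquad\text{for every matrix $Y$ with $k$ rows.}
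\end{equation}
Subtracting the Arnoldi relation of $\Psi_{k+1}$ and using \eqref{eq:volterra}, we find
\begin{equation}\label{eq:res}
\BB\tilde\Psi_k-\tilde\Psi_{k+1}\Hul_k
=\hat\Psi_{k+1}\Hul_k-\BB\hat\Psi_k
=-C(\hat\Psi_k)=M_0^{-1}(N\star\VV\hat\Psi_k).
\end{equation}
Together with \eqref{eq:cN}, this proves \eqref{eq:md} and \eqref{eq:exact}.

Finally, let $N=0$ and $\Pi\ne0$. The range of $\Pi$ lies in $\RR(\Psi_{k+1})$, so $\tilde\Psi_{k+1}\neq0$. By \eqref{eq:exact} and \eqref{eq:rec}, $\tilde\psi_{j+1}=\chi_j(\BB)\tilde\psi_1$. Hence $\tilde\psi_1\ne0$, and the columns of $\tilde\Psi_{k+1}$ have strictly increasing degrees.
\end{proof}

\begin{rmk}[The plain truncation]
If $\Pi$ projects onto $\mathcal U$ only, the right--hand side of \eqref{eq:volterra} gains the term $\hat\Psi_{k+1}(0)\Hul_k$. The residual is then the constant function $\hat\Psi_{k+1}(0)\Hul_k-C(\hat\Psi_k)$. The first term has norm at most $\sqrt k\,\|\Hul_k\|_2\,\sigma_{\tilde r+1}$, and the second is the one estimated through $C_s$ in \cite{MJ}. So even for the original truncation, $C_d$ in \eqref{eq:oldb} can be replaced by $\|\Hul_k\|_2$.
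\end{rmk}

\begin{rmk}[Low--rank terms and locking]
The identity \eqref{eq:res} holds for any projector whose range contains $\WW$. Suppose that $N(\lambda)=N(\lambda)P$ for an orthogonal projector $P$. Adding the range of $P$ to that of $\Pi$ then gives \eqref{eq:exact} with rank at most $\tilde r+\nu_k+\rk P$.

A factorization may already carry a residual $E$, for example from locking. Let $N=0$ and $\Phi=\BB\Psi_k$, and let $\Pi$ fix the $qk$ columns of the matrices $f_\ell\star\Phi$. Then $M\star\Pi\Phi=M\star\Phi=0$, so $\BB\Pi\Psi_k=\Pi\BB\Psi_k$ by \eqref{eq:char}. The residual after the compression is $\Pi E$, and no new error is added.
\end{rmk}

\subsection{Orthogonalization}

Let $N=0$ and $\Pi\neq0$. By Theorem~\ref{thm:main}, the Gram matrix of $\tilde\Psi_{k+1}$ has a Cholesky factorization
\begin{equation}\label{eq:chol}
\tilde\Psi_{k+1}^*\tilde\Psi_{k+1}=I-\hat\Psi_{k+1}^*\hat\Psi_{k+1}=R^HR,\qquad
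R=\begin{pmatrix}R_k&u\\0&\rho\end{pmatrix}.
\end{equation}
By \eqref{eq:exact}, the pair
\begin{equation}\label{eq:new}
\check\Psi_{k+1}:=\tilde\Psi_{k+1}R^{-1},\qquad
\check{\Hul}_k:=R\,\Hul_kR_k^{-1}=\begin{pmatrix}\check H_k\\ \check\beta e_k^T\end{pmatrix}
\end{equation}
is again a TIAR factorization. Since large singular values may have been discarded, one could fear that this step undoes earlier progress. The next theorem excludes this when $\beta$ is small.

\begin{theorem}\label{thm:orth}
Let $N=0$ and let $H_k$ be nonsingular. Put $S:=H_k^{-1}$ and
\[
\zeta:=\|\hat\psi_{k+1}\|\le\min\{1,\tau_{\tilde r}\},\qquad
\eta:=\beta\sum_{i=0}^\infty\frac{\|e_k^TS^{i+1}\|_2}{i!}.
\]
Then $\|\Psi_k-\tilde\Psi_k\|\le\eta\zeta$. If $\eta<1$, then $\Pi\ne0$ and
\begin{equation}\label{eq:mono}
\check\beta\le\beta\,\sqrt{\frac{1-\zeta^2}{1-\eta^2\zeta^2}}\le\beta,
\qquad
\|R_k^{-1}\check H_kR_k-H_k\|_2\le\frac{\beta\,\eta\,\zeta^2}{1-\eta^2\zeta^2}.
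\end{equation}
\end{theorem}

\begin{proof}
Multiplying \eqref{eq:volterra} by $S$ gives $\hat\Psi_k=\VV\hat\Psi_kS-\beta\hat\psi_{k+1}e_k^TS$. We substitute this identity into itself repeatedly. Since $\|\VV^i\hat\Psi_kS^i\|\le\|\hat\Psi_k\|\,\|S\|_2^i/i!\to0$, we obtain
\[
\hat\Psi_k=-\beta\sum_{i=0}^\infty\VV^i\hat\psi_{k+1}\,e_k^TS^{i+1},
\]
and hence $\|\hat\Psi_k\|\le\eta\zeta$.

Let $\eta<1$. Then $\|\hat\Psi_k\|<1\le\|\Psi_k\|$, so $\Pi\neq0$. Comparing blocks in \eqref{eq:chol} gives
\[
R_k^HR_k\succeq(1-\eta^2\zeta^2)I,\qquad
R_k^Hu=-\hat\Psi_k^*\hat\psi_{k+1},\qquad
\rho^2\le1-\zeta^2 .
\]
From \eqref{eq:new} we have
\[
\check\beta=\frac{\beta\rho}{e_k^TR_ke_k},\qquad
R_k^{-1}\check H_kR_k=H_k+\beta R_k^{-1}u\,e_k^T .
\]
The entry $e_k^TR_ke_k$ is a positive eigenvalue of $R_k$, so it is at least $\sqrt{1-\eta^2\zeta^2}$. This proves the first bound. The second follows from $R_k^{-1}u=-(R_k^HR_k)^{-1}\hat\Psi_k^*\hat\psi_{k+1}$.
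\end{proof}

Thus, for bounded $\|S\|_2$ and every $\tilde r\ge0$, the first $k$ basis functions change by $\OO(\beta)$. Up to a similarity, $H_k$ changes by $\OO(\beta^2)$. The procedure can be carried out on the coordinates as follows.

\begin{algo}[Compression of a TIAR factorization, $N=0$]\label{alg}
The input is $\Hul_k$, $Z$, $A_1,\dots,A_{d+1}$ and $\tilde r$.
\begin{enumerate}
\item Form $W_\ell=\big(\sum_{i=0}^df_\ell^{(i)}(0)A_{i+1}\big)\Hul_k$ for $\ell=1,\dots,q$.
\item Compute an orthonormal basis $U$ for the span of the columns of $W_1,\dots,W_q$ and the $\min\{\tilde r,\rk X\}$ leading left singular vectors of $[A_1,\dots,A_{d+1}]$.
\item Replace $Z$ by $ZU$ and each $A_i$ by $U^HA_i$.
\item Compute the Cholesky factor $R$ of $\sum_iA_i^HA_i$. Replace each $A_i$ by $A_iR^{-1}$, and $\Hul_k$ by $R\,\Hul_kR_k^{-1}$.
\end{enumerate}
\end{algo}

\subsection{Approximation for a general NEP}

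When $N\ne0$, the residual \eqref{eq:res} can be removed by regenerating the basis from $\Pi\psi_1$ with the old Hessenberg matrix. The Arnoldi relation then holds by construction, and the issue is the distance to $\Psi_{k+1}$. A direct estimate would divide by the subdiagonal entries, whose product tends to zero as the method converges. The following bound contains no such division.

\begin{theorem}\label{thm:general}
Let $H_k$ be nonsingular and put $s:=\|H_k^{-1}\|_2$. Let $b$ be the norm of $\BB$ on the polynomials of degree less than $k$, and let
\[
K:=3k\,(1+\beta s)\,(1+bs)^k\,e^{ks}.
\]
For any splitting \eqref{eq:split}, define $\Psi^\circ_{k+1}$ by $\psi_{j+1}^\circ:=\chi_j(\BB)\Pi\psi_1$ for $j=0,\dots,k$. Then
\[
\BB\Psi_k^\circ=\Psi_{k+1}^\circ\Hul_k,\qquad
\rk\Psi_{k+1}^\circ\le\tilde r+\nu_k+k,\qquad
\|\Psi_{k+1}-\Psi_{k+1}^\circ\|\le(1+Kc_N)\,\tau_{\tilde r}.
\]
The columns of $\Psi^\circ_{k+1}$ are linearly independent if $\tau_{\tilde r}<1$. The choice $q=1$, $N=M-M_0$ gives rank at most $\tilde r+2k$ for every analytic $M$.
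\end{theorem}

\begin{proof}
The Arnoldi relation follows from \eqref{eq:rec}. The rank bound holds because $\RR(\Psi^\circ_{k+1})=\RR(\BB^k\Pi\psi_1)$ and each application of $\BB$ adds at most one dimension. If $\tau_{\tilde r}<1$, then $\Pi\psi_1\ne0$, and the columns have strictly increasing degrees.

To bound the error, let $S:=H_k^{-1}$. The polynomial $\chi_k$ is a multiple of the characteristic polynomial of $H_k$, so $\chi_k(z)=\chi_k(0)\det(I-zS)$. Equation \eqref{eq:chi} says that $[\chi_0,\dots,\chi_{k-1}](zI-H_k)=\beta\chi_ke_k^T$. Therefore
\[
[\chi_0(z),\dots,\chi_k(z)]=\chi_k(0)\,y(z),\qquad
y(z):=\big[-\beta e_k^TS\adj(I-zS),\ \det(I-zS)\big].
\]
Write $y(z)=\sum_{i=0}^kz^iy_i$ with row vectors $y_i$. Every $k\times k$ matrix $G$ satisfies $\|\adj G\|_2\le\|G\|_2^{k-1}$ and $|\det G|\le\|G\|_2^k$. Cauchy's estimate on the circle $|z|=b$ thus gives
\begin{equation}\label{eq:yi}
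\|y_i\|_2\le(1+\beta s)(1+bs)^k\,b^{-i}.
\end{equation}

Put $w:=\chi_k(0)\hat\psi_1$. We apply \eqref{eq:rec} once with $\mathcal T=\BB$ and once, using \eqref{eq:volterra}, with $\mathcal T=\VV$. This yields
\begin{equation}\label{eq:two}
\Psi_{k+1}-\Psi^\circ_{k+1}=\sum_{i=0}^k(\BB^iw)\,y_i,\qquad
\hat\Psi_{k+1}=\sum_{i=0}^k(\VV^iw)\,y_i .
\end{equation}
The last column of the second identity is $\hat\psi_{k+1}=\prod_{j=1}^k(I-\lambda_j\VV)\,w$, where $\lambda_1,\dots,\lambda_k$ are the eigenvalues of $S$. On the completion of the space of polynomials, $I-\lambda_j\VV$ has the inverse $\sum_i\lambda_j^i\VV^i$, whose norm is at most $e^s$. Hence
\begin{equation}\label{eq:w}
\|w\|\le e^{ks}\|\hat\psi_{k+1}\|\le e^{ks}\tau_{\tilde r}.
\end{equation}
For $j<k$, the function $\VV^jw$ is a linear combination of the columns of $\hat\Psi_k$. By \eqref{eq:cN}, $\|C(\VV^jw)\|\le c_N\|w\|/j!$. Moreover $b\ge1$, since $\|\BB x\|\ge\|x\|$ for a constant function $x$. For $1\le i\le k$, a telescoping sum now gives
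\begin{equation}\label{eq:tele}
\|(\BB^i-\VV^i)w\|=\Big\|\sum_{j=0}^{i-1}\BB^{i-1-j}C(\VV^jw)\Big\|
\le c_N\|w\|\sum_{j=0}^{i-1}\frac{b^{i-1-j}}{j!}\le3\,b^{i}c_N\|w\| .
\end{equation}
Here $C(\VV^jw)$ is constant, so within the sum $\BB$ acts only on polynomials of degree less than $k$. Subtracting the two identities in \eqref{eq:two} and using \eqref{eq:yi}, \eqref{eq:w} and \eqref{eq:tele}, we get
\[
\|\Psi_{k+1}-\Psi^\circ_{k+1}-\hat\Psi_{k+1}\|\le Kc_N\tau_{\tilde r}.
\]
The claim follows from \eqref{eq:mb}.
\end{proof}

The constant $K$ does not involve $d$, but it is exponential in $k$, and $c_N$ can grow rapidly with $d$ when $M$ is not entire. If the derivatives of $M$ decay geometrically, both factors can be traded for further columns, regardless of how many scalar functions $M$ contains.

\begin{corollary}
Let $H_k$ be nonsingular, and suppose that $\|M_0^{-1}M_i\|_2\le\alpha t^i$ for all $i\ge1$, where $\alpha>0$ and $0<t<1$. Let $q$ be the least positive integer with $K\alpha t^q\le1-t$. Then there is a polynomial $\Psi^\circ_{k+1}$ with
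\[
\BB\Psi_k^\circ=\Psi_{k+1}^\circ\Hul_k,\qquad
\rk\Psi^\circ_{k+1}\le\tilde r+2k+q-1,\qquad
\|\Psi_{k+1}-\Psi^\circ_{k+1}\|\le2\tau_{\tilde r}.
\]
Moreover $q=\OO(k)$, with a constant that depends only on $\alpha$, $t$ and $\|H_k^{-1}\|_2$.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:general}, take $f_\ell=\lambda^{\ell-1}$ and $N(\lambda)=\sum_{i\ge q}M_i\lambda^i/i!$. Then $\nu_k=k+q-1$ and $c_N\le\alpha t^q/(1-t)\le1/K$. Both $b$ and $\beta$ are at most $\|\BB\|_2\le1+\alpha t/(1-t)$, so $\log K=\OO(k)$.
\end{proof}

\subsection{Lower bounds on the rank}

Part (i) of the next theorem shows that, for $\tilde r=0$, the rank $\nu_k$ in Theorem~\ref{thm:main} is optimal for every nontrivial family of scalar functions. Parts (ii) and (iii) show that little is gained by allowing errors of the form \eqref{eq:old}, if the constant is to depend only on $k$ and the scalar functions. The competing approximations need not be projections.

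\begin{theorem}\label{thm:lower}
Let $f_1=1,f_2,\dots,f_q$ be analytic on $\Omega$ and not all constant. Let $k\ge1$ and $\kappa>0$. There exist a function $M=\sum_\ell T_\ell f_\ell$ with $M_0$ nonsingular, and a TIAR factorization $(\Psi_{k+1},\Hul_k)$, such that the following holds for every polynomial $\Xi_{k+1}$ and its residual $E:=\BB\Xi_k-\Xi_{k+1}\Hul_k$.
\begin{enumerate}
\item[(i)] If $E=0$ and $\Xi_{k+1}(0)\Hul_k=\Psi_{k+1}(0)\Hul_k$, then $\rk\Xi_{k+1}\ge\nu_k$.
\item[(ii)] If $E=0$ and $\|\Psi_{k+1}-\Xi_{k+1}\|\le\kappa\tau_k$, then $\rk\Xi_{k+1}\ge\nu_k$.
\item[(iii)] If $\|E\|\le\kappa\tau_k$ and $\|\Psi_{k+1}-\Xi_{k+1}\|\le\kappa\tau_k$, then $\rk\Xi_{k+1}\ge\nu_k-k$.
\end{enumerate}
\end{theorem}

\begin{proof}
After subtracting constants and reordering, we may assume that $f_\ell(0)=0$ for $\ell\ge2$ and that $f_2\not\equiv0$. Let $\mathcal P\subset\FF_k$ be the space of polynomials of degree less than $k$. Since $\lambda^{k-1}f_2\notin\mathcal P$, we have $\nu:=\nu_k>k$.

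Finitely many derivatives at zero determine an element of $\FF_k$. Hence every linear map from $\FF_k$ to a space $\CC^m$ has the form $g\mapsto g\star u$ for a vector polynomial $u$. The degree of $u$ can be taken as large as we wish, because only finitely many linear conditions are imposed. Choose distinct points $z_1,\dots,z_k\in\Omega$ with $f_2(z_i)\neq0$. Choose polynomials $u$ and $w$, with $\deg u\ge k$, such that
\begin{itemize}
\item $g\star u=(g(z_1),\dots,g(z_k))^T$ for all $g\in\FF_k$;
\item $g\mapsto g\star w$ maps $\FF_k$ onto $\CC^{\nu-k}$ and has kernel $\mathcal P$.
\end{itemize}
Put $U:=[u,u',\dots,u^{(k-1)}]$, $W:=[w,w',\dots,w^{(k-1)}]$, $G_\ell:=f_\ell\star W$ and $\Lambda:=\diag(f_2(z_i))$. Then $U(0)$ is a nonsingular Vandermonde matrix, and
\[
f_2\star U=\Lambda U(0),\qquad W(0)=0,\qquad \rk\,[G_2,\dots,G_q]=\nu-k .
\]

We partition vectors into blocks $x^{[0]}\in\CC^k$ and $x^{[1]},\dots,x^{[q]}\in\CC^{\nu-k}$. For $\varepsilon>0$, define $M$ by
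\begin{align*}
(M(\lambda)x)^{[0]}&=(f_2(\lambda)I-\Lambda)\,x^{[0]},\\
(M(\lambda)x)^{[1]}&=x^{[1]},\\
(M(\lambda)x)^{[\ell]}&=\varepsilon x^{[\ell]}+\varepsilon G_\ell U(0)^{-1}x^{[0]}-f_\ell(\lambda)\,x^{[1]},\qquad \ell=2,\dots,q .
\end{align*}
The matrix $M_0$ is block triangular and nonsingular. Let $\varphi$ have the blocks $u,\varepsilon w,0,\dots,0$, and let $F:=[\varphi,\dots,\varphi^{(k-1)}]$. The relations above give $M\star F=0$, so $\BB F'=F$ by \eqref{eq:char}. Gram--Schmidt orthonormalization of $\varphi^{(k)},\varphi^{(k-1)},\dots,\varphi$, in this order, therefore produces a TIAR factorization $(\Psi_{k+1},\Hul_k)$. There is a matrix $Q$ with $F'=\Psi_kQ$.

Let $\varepsilon\to0$. Since $\deg u\ge k$, the triangular Gram--Schmidt factor tends to a nonsingular matrix. Hence $\Hul_k$ and $Q$ remain bounded. The part of $\Psi_{k+1}$ outside its first $k$ rows is $\OO(\varepsilon)$, so $\tau_k=\OO(\varepsilon)$.

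Let $\Xi_{k+1}$ satisfy the hypotheses of (i), (ii) or (iii), and put $\tilde F:=\BB\Xi_kQ$. Then
\[
\tilde F-F=\big((\Xi_{k+1}-\Psi_{k+1})\Hul_k+E\big)Q ,
\]
so $\tilde F(0)=F(0)+\OO(\varepsilon)$ in all three cases, uniformly in $\Xi_{k+1}$. By \eqref{eq:char}, $M\star\tilde F=0$. The blocks $1,\dots,q$ of this equation give $\tilde F^{[1]}(0)=0$ and, for $\ell\ge2$,
\[
f_\ell\star\tilde F^{[1]}
=\varepsilon\big(\tilde F^{[\ell]}(0)+G_\ell U(0)^{-1}\tilde F^{[0]}(0)\big)
=\varepsilon\big(G_\ell+\OO(\varepsilon)\big).
\]
The block rows $0$ and $1$ of the matrix $[\tilde F(0),\,f_2\star\tilde F,\dots,f_q\star\tilde F]$ thus have the form
\[
\begin{pmatrix}
U(0)+\OO(\varepsilon)&*\\
0&\varepsilon\big([G_2,\dots,G_q]+\OO(\varepsilon)\big)
\end{pmatrix}.
\]
Fix $\varepsilon$ so small that the diagonal blocks have ranks $k$ and $\nu-k$. For $\ell\ge2$ we have $f_\ell(0)=0$, so the columns of $f_\ell\star\tilde F=(f_\ell\star\VV\Xi_k)Q$ lie in $\RR(\Xi_{k+1})$. This proves (iii). If $E=0$, the columns of $\tilde F(0)=\Xi_{k+1}(0)\Hul_kQ$ also lie in $\RR(\Xi_{k+1})$, which proves (i) and (ii).
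\end{proof}

\section{Restarting with bounded rank}\label{sec:restart}

Algorithm~\ref{alg} returns an exact factorization, so no residual accumulates over the restarts. We use this to prove convergence of a compressed Krylov--Schur iteration with adaptive cycle length. In this section we assume that
\begin{equation}\label{eq:summable}
N=0\qquad\text{and}\qquad\sum_{i\ge1}\frac{\|M_i\|_2^2}{i^2}<\infty .
\end{equation}
This covers matrix polynomials plus finitely many terms $Te^{-t\lambda}$ with $0\le t\le1$, and in particular the delay problem of \cite{MJ}. Under \eqref{eq:summable}, $M$ extends to an entire function. On the Hilbert space of power series with square summable coefficients, $\VV$ is compact and $C$ is bounded and of finite rank. Hence $\BB$ is compact. If $\BB\psi=\mu\psi$ with $\mu\ne0$, then \eqref{eq:B} gives $\psi=e^{\theta/\mu}v$ and $M(1/\mu)v=0$.

Let the circle $\Gamma=\{|z|=\varrho\}$ avoid the spectrum of $\BB$. Let $p$ be the number of eigenvalues outside $\Gamma$, counted with algebraic multiplicity. Set
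\[
L:=\max_{z\in\Gamma}\|(z-\BB)^{-1}\|_2,\qquad
0<\delta\le\min\Big\{\frac{e^{-1/\varrho}}{4L},\ \frac1{16\varrho L^2}\Big\}.
\]
Let $m_0\ge1$ be the least degree of a monic polynomial $\omega$ with $\|\omega(\BB)\|_2\le\delta^{m_0}$. Such polynomials exist for compact operators (see \cite{Nev}). One may take $z^j\prod_i(z-\mu_i)$ with $j$ large, where the $\mu_i$ are the eigenvalues of modulus greater than $\delta/2$, repeated by multiplicity.

A \emph{cycle} transforms a TIAR factorization of length $k$ in three steps:
\begin{enumerate}
\item Expand it to the first length $m>k$ for which $h_{m+1,m}\le\delta$.
\item Perform a Krylov--Schur truncation that keeps the Ritz values outside $\Gamma$.
\item Apply Algorithm~\ref{alg} with a fixed $\tilde r\ge0$.
\end{enumerate}

\begin{theorem}\label{thm:conv}
Assume \eqref{eq:summable}, and start from a TIAR factorization with $\beta\le\delta$ whose Ritz values all lie outside $\Gamma$. Then every cycle is well defined and takes at most $m_0$ expansion steps. From the first compression on, the rank never exceeds $\tilde r+\nu_p+m_0$. The retained length is nondecreasing and at most $p$, and every cycle that leaves it unchanged at least halves $\beta$. Consequently $\beta\to0$, and every limit point of the retained Ritz values is the reciprocal of an eigenvalue of $M$.
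\end{theorem}

\begin{proof}
We use the following standard consequence of the Neumann series and the Riesz projector formula \cite{Kato}.
\begin{itemize}
\item[(P)] Let $T$ and $E$ be compact operators or matrices, with $\|(z-T)^{-1}\|_2\le L'$ on $\Gamma$ and $\|E\|_2\le1/(2L')$. Then $\|(z-T-E)^{-1}\|_2\le2L'$ on $\Gamma$. The operators $T$ and $T+E$ have equally many eigenvalues outside $\Gamma$, and the associated spectral projectors differ by at most $2\varrho L'^2\|E\|_2$.
\end{itemize}
In a TIAR factorization of length $j$, the matrix $H_j$ represents the restriction of $\BB-h_{j+1,j}\psi_{j+1}\psi_j^*$ to an invariant subspace, in an orthonormal basis. If $h_{j+1,j}\le\delta$, then (P) shows that $H_j$ has at most $p$ eigenvalues outside $\Gamma$ and that
\begin{equation}\label{eq:resolvent}
\|(z-H_j)^{-1}\|_2\le2L\qquad\text{for } z\in\Gamma .
\end{equation}
We follow one cycle, starting from a factorization that satisfies the hypotheses.

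\emph{Expansion.} No breakdown occurs, since $\BB$ raises the degree. We have
\[
\prod_{j=k+1}^{k+m_0}h_{j+1,j}=\psi_{k+m_0+1}^*\,\omega(\BB)\psi_{k+1}\le\delta^{m_0},
\]
so $m\le k+m_0$.

\emph{Truncation.} Let $k'\le p$ be the number of eigenvalues of $H_m$ outside $\Gamma$, and let $P$ be their spectral projector. The matrix $H_m-\beta e_{k+1}e_k^T$ is block upper triangular with leading block $H_k$. By \eqref{eq:resolvent} and (P), it also has $k'$ eigenvalues outside $\Gamma$, so $k'\ge k$. Its spectral projector $P_0$ satisfies $\|P-P_0\|_2\le8\varrho L^2\beta$.

The truncation \cite{Stewart} replaces $\Psi_m$ by $\Psi_mQ$, where $Q$ is an orthonormal basis of the range of $P$, chosen to restore Hessenberg form. No subdiagonal entry vanishes, because $\BB$ has no nonzero finite--dimensional invariant subspace of polynomials. We obtain a TIAR factorization with a square matrix $H'$ and last subdiagonal entry
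\[
\beta'=h_{m+1,m}\|e_m^TQ\|_2\le\delta .
\]
If $k'=k$, the range of $P_0$ is spanned by $e_1,\dots,e_k$, so $e_m^TP_0=0$. In that case $e_m^TQ=e_m^T(P-P_0)Q$, and $\beta'\le8\varrho L^2\delta\beta\le\beta/2$.

\emph{Compression.} All eigenvalues of $H'$ lie outside $\Gamma$. With $S:=(H')^{-1}$ we therefore have $(z-H')^{-1}=-\sum_iz^iS^{i+1}$ for $|z|\le\varrho$. Cauchy's estimate and \eqref{eq:resolvent} give $\|S^{i+1}\|_2\le2L\varrho^{-i}$. In Theorem~\ref{thm:orth} we thus have $\eta\le2L\delta e^{1/\varrho}\le1/2$. By \eqref{eq:mono}, the new last subdiagonal entry is at most $\beta'$, and the new square matrix is similar to a matrix within distance $\delta$ of $H'$. By (P), its eigenvalues lie outside $\Gamma$.

The output again satisfies the hypotheses, so the argument applies to every cycle. The rank is at most $\tilde r+\nu_p$ after a compression and grows by at most one in each expansion step. The length increases only finitely often, so $\beta\to0$. Every limit point of the Ritz values is then a point of the spectrum of $\BB$ of modulus at least $\varrho$, and hence a nonzero eigenvalue.
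\end{proof}

The theorem does not assert that all $p$ eigenvalues are found. The number $m_0$ may be large, but it depends neither on the number of restarts nor on the final accuracy.

\section{Complexity analysis}\label{sec:complexity}

\subsubsection*{Complexity of the compression}
Algorithm~\ref{alg} uses only the derivatives of the scalar functions. It needs no product with a matrix $T_\ell$ and no solve with $M_0$. The one operation that involves $n$ is the product $ZU$, which costs $\OO(nr(\tilde r+\nu_k))$. The truncated SVD requires a product of the same kind. For $\tilde r=0$, no SVD of the unfolded tensor is needed. The construction in Theorem~\ref{thm:general} is more expensive, since it applies $\BB$ another $k$ times.

\subsubsection*{Memory requirements}
Let $N=0$, and consider restarts from a fixed length $m$ to a fixed length $p$, without locking. From the first compression on, $Z$ has at most
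\[
\tilde r+\nu_p+m-p
\]
columns. This number is known before the computation starts, whereas in \cite[Section 6]{MJ} the maximal rank depends on the singular values that are encountered. For the delay problem of \cite{MJ} with $m=20$, $p=5$ and $\tilde r=0$, the bound is $27$ columns. The coordinate tensor has $\OO(dmr)$ entries, and its degree $d$ still grows with the number of iterations.

\section{Concluding remarks and outlook}

For $M=\sum_\ell T_\ell f_\ell$, the Arnoldi relation of TIAR survives every projection that fixes a certain space of dimension at most $\nu_k$. The residual bounded in \cite[Theorem 12]{MJ} can therefore be removed, at a rank that is independent of the number of restarts. For general $M$ and nonsingular $H_k$, it can be removed with $2k$ further columns and a weaker bound on the basis error.

Several questions remain. We have not analyzed rounding errors or carried out numerical experiments. A rounding analysis would have to cover the rank decision in Step~2 of Algorithm~\ref{alg} and the evaluation of the functions in Theorem~\ref{thm:general}. We do not know whether the exponential dependence of $K$ on $k$ is necessary. Theorem~\ref{thm:lower} is a worst--case statement over all factorizations, and those generated from a constant starting function may be more compressible. Finally, the degree reduction of \cite[Section 5.2]{MJ} still leaves a residual, and an exact version may require the exponential functions used in \cite{Schur}.

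\end{document}
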